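# Ego-net Community Mining in Two MapReduce Rounds: Load versus Communication

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Epasto et al. cluster all the ego-networks of a graph in two MapReduce rounds, using $O(m^{3/2})$ work to deliver each ego-net in full to one reducer. We study how far this can be improved when the clusters are connected components. The input is an edge list with $n$ nodes, maximum degree at most $\Delta$ and at most $m=n\Delta/2$ edges, and each reducer may receive $q$ words.

We prove that if $\Delta\le q\le c\Delta^2/\log^2 n$ for a small constant $c$, then every two-round algorithm that writes each cluster as one record communicates $\tilde\Omega(\Delta m^2/q^2)$ words. The bound is unconditional, and it allows randomization, arbitrarily coded messages and approximate clusters. On dense graphs with $q=\tilde O(n)$ it is $\tilde\Omega(m^{3/2})$. On sparse graphs it can be almost quadratic, although almost linear communication suffices in three rounds.

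For two-round algorithms that write the clusters of a node at that node's own reducer, we also prove the bound $\tilde\Omega(m\min\{\Delta,\sqrt{m/q}\})$. We give algorithms that match these bounds up to polylogarithmic factors for all $\Delta\operatorname{polylog} n\le q\le m$, outside a polylogarithmic window just below $\Delta^2$.

## 1. INTRODUCTION

The communities of a social network overlap heavily, but the friends of a single person often split into clear groups. Epasto, Lattanzi, Mirrokni, Sebe, Taei and Verma [9] turned this observation into a method for very large graphs. A first MapReduce round enumerates the triangles. A second round collects the ego-net of every node and clusters it.

The method has two costs. It may move $m^{3/2}$ words, although partitions of all the neighborhoods take only $O(m)$ words to write down. It may also send $\Delta^2$ words to the reducer of a node of degree $\Delta$, whose answer has only $O(\Delta)$ words. The authors point out the second cost in their discussion of very high degree nodes. Neither cost is obviously necessary, because an algorithm can cluster an ego-net without building it.

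In this paper we determine how far the two costs can be reduced in two rounds, for clustering by connected components. Let $q$ be the *load*, the number of words that a reducer may receive, and put
$$\rho=\sqrt{m/q},\qquad q^*=\min\{\Delta^2,(\Delta^2m)^{1/3}\}.$$
For edge-list inputs with $\Delta\operatorname{polylog} n\le q\le m$ and $\Delta$ at least a constant, we obtain the following bounds.

| Load | Two-round communication | Scope of the lower bound |
|---|---|---|
| $q<q^*$ and $q\le c\Delta^2/\log^2 n$ | $\tilde\Theta(\Delta m^2/q^2)$ | each cluster is written by some reducer |
| $q\ge q^*$ | $\tilde\Theta(m\min\{\Delta,\rho\})$ | the clusters of $u$ are written by reducer $u$ |

Our main contribution is the lower bound in the first row (Theorem 2). Two cases illustrate it.

* **Dense graphs.** With load $\tilde O(n)$, two rounds require $\tilde\Omega(n^3)$ communication, so the exponent $3/2$ of [9] cannot be lowered. With the same load and rounds, the edges of every ego-net can be counted using $\tilde O(n^{2.5})$ communication [22].
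* **Sparse graphs.** Let $\Delta=n^\varepsilon$ for a small constant $\varepsilon$. With load $\Delta^2$, two rounds need only $O(n^{1+2\varepsilon})$ communication. With load $\Delta^{3/2}$ they need $\tilde\Omega(n^2)$.

A jump below load $\Delta^2$ also occurs if reducer $u$ only has to report whether the ego-net of $u$ is connected (Theorem 3).

Our second contribution is the lower bound in the second row (Theorem 4). It allows the second-round reducers unlimited load. When $\Delta\le\rho$, it holds for every clustering rule that distinguishes two adjacent friends from two non-adjacent ones.

Our third contribution is the matching algorithms (Theorem 1). We also show that the number of rounds matters. Three rounds achieve $\tilde O(m\min\{\Delta,\rho\})$ in both rows. On dense graphs with load $\tilde O(n)$, the cost is $\tilde\Theta(n^3)$ in two rounds, $\tilde O(n^{2.5})$ in three and $O(n^{2.46})$ in four.

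Section 2 reviews earlier work and Section 3 fixes the model. Section 4 gives the algorithms, Sections 5 and 6 prove the lower bounds, and Section 7 lists what remains open.

## 2. RELATED WORKS

Rees and Gallagher [19] proposed the connected components of ego-nets as basic communities. The parallel framework of [9] adapts the triangle algorithm of Suri and Vassilvitskii [22], and ego-net clustering is also the first step of ego-splitting [10]. We use the MapReduce model of Karloff, Suri and Vassilvitskii [13], in which a mapper reads one record at a time.

Afrati et al. [1] studied the trade-off between load and communication. They proved that listing triangles in one round takes $\Omega(m^{3/2}/\sqrt q)$ communication. Bounds for listing in several rounds are also known [14, 17]. These results rely on the size of the output, and they do not carry over to clustering: the algorithm of Appendix A goes below $m^{3/2}/\sqrt q$.

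Beame, Koutris and Suciu [5] allow arbitrary messages in their one-round bounds, but restrict the messages to tuples in their multi-round bounds. Pietracaprina et al. [18] treat matrix multiplication algorithms that form all elementary products. Agarwal et al. [3] prove a one-round memory bound for hierarchical clustering. Roughgarden, Vassilvitskii and Wang [20] bound the number of rounds of unrestricted algorithms, and relate stronger round bounds to open problems in circuit complexity. We know of no earlier superlinear communication bound for ego-net clustering in two rounds with arbitrary messages.

Our lower bounds descend from Nechiporuk's counting of subfunctions [15]. They are closest to the arguments of Cherukhin [8] and Jukna [12] for depth-two circuits, which recover an input by switching other inputs on one at a time. To handle output locations that depend on the input, we use an idea familiar from the decoding of direct-product codes [11].

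Our algorithms combine hashing with unequal shares [2] and the graph sketches of Ahn, Guha and McGregor [4]. Appendix A distributes Strassen's algorithm [21] in the manner of [7]. In the sequential setting, matrix multiplication has been applied to related neighborhood problems in [6, 16].

## 3. PRELIMINARIES

Let $\mathcal G(n,\Delta)$ be the set of simple undirected graphs on $[n]$ with maximum degree at most $\Delta<n$, and let $m=n\Delta/2$. As in [9], $N(u)$ is the neighborhood of $u$, $d(u)=|N(u)|$, and $Z_u$ is the graph induced on $N(u)$. We call $Z_u$ the ego-net of $u$. Logarithms are binary, $n$ is sufficiently large, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors polylogarithmic in $n$.

**Definition 1 (MapReduce algorithm).** *The input has one record per edge. In each round, a Map function turns each record separately into key–value pairs. The reducer of each key receives the multiset of pairs with that key and produces new records. The records of the last round are the output. A pair has $b$ bits, where $\log n\le b=O(\log n)$. All functions are arbitrary, and may depend on $n$, $\Delta$ and a shared random string.*

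Constants in our bounds may depend on the constant in $b=O(\log n)$. In a two-round algorithm we merge the second Map into the first Reduce. First-round reducers then send pairs directly to second-round reducers.

**Definition 2 (Load and communication).** *A two-round algorithm has loads $(q,L)$ if, on every $G\in\mathcal G(n,\Delta)$, with probability at least $1-n^{-3}$ every first-round reducer receives at most $q$ pairs and every second-round reducer at most $L$. Load $q$ means that the bound is $q$ in every round. The communication is the maximum over $G\in\mathcal G(n,\Delta)$ of the expected total number of pairs received.*

Throughout, $1\le q\le m$ and $\rho=\sqrt{m/q}$.

**Definition 3 (Ego-net components).** *An algorithm computes the ego-net components if, for every input and every node $u$, with probability at least $2/3$ its records for $u$ are exactly the pairs $(u,C)$ with $C$ a connected component of $Z_u$. The reducer that writes a record may depend on the input. An algorithm is ego-keyed if all the output for $u$ is written by the last-round reducer with key $u$.*

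The framework of [9] is ego-keyed.

## 4. ALGORITHMS

### 4.1 Clustering without building the ego-nets

For $v\in N(u)$, let $x_{u,v}$ be the signed incidence vector of $v$ in $Z_u$. Its coordinates are the pairs of nodes. For $w\in N(u)\cap N(v)$, coordinate $\{v,w\}$ is $1$ if $v<w$ and $-1$ otherwise. All other coordinates are zero. We apply the connectivity sketch of [4] to $Z_u$.

**Fact 1 (Ahn, Guha and McGregor [4]).** *There is a random integer matrix $\Phi$, with $s=\operatorname{polylog} n$ rows, polynomially bounded entries and a distribution depending only on $n$, with the following property. For any fixed graph and node $u$, the components of $Z_u$ can be recovered from $N(u)$ and $(\Phi x_{u,v})_{v\in N(u)}$ with probability at least $1-n^{-5}$.*

Since the sketch is linear, it can be assembled from pieces. Algorithm 1 uses $B$ pieces per sketch.

**Algorithm 1** Ego-net components in two rounds

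```
Shared: Φ and uniformly random functions f: [n] → [A], g: [n] → [B]

Map(edge): for both orderings (x,y) of the edge, send it to the keys
    (f(x), j, g(y)) and (j, f(x), g(y))   for all j in [A]
    (f(x), f(y), k)                       for all k in [B]

Reduce 1, key (i,j,k): for each ordered edge (u,v) with f(u)=i, f(v)=j
    x ← x_{u,v} restricted to the coordinates {v,w} with g(w)=k
    send (v, k, Φx) to key u

Reduce 2, key u: add the B pieces of each v, then apply Fact 1
```

**Lemma 1.** *Let $1\le B\le A\le n$ and $B\le\Delta$. Algorithm 1 computes the ego-net components with loads $\big(O(m\log^2n/(AB)),\,\Delta Bs\big)$ and communication $O(m(A+Bs))$.*

**Proof.** Reducer $(i,j,k)$ receives every edge $uv$ with $f(u)=i$ and $f(v)=j$. It also receives all edges from $u$ and from $v$ into $g^{-1}(k)$, so it can compute its piece. The pieces sum to $\Phi x_{u,v}$, and reducer $u$ learns $N(u)$ from their labels. Correctness follows from Fact 1.

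Each edge is sent at most $6A$ times in the first round. Reducer $u$ receives $d(u)Bs$ pairs in the second.

By Chernoff bounds, two properties hold with probability at least $1-n^{-4}$. Every class of $f$ has $O((n/A)\log n)$ nodes, and every node has $O((\Delta/B)\log n)$ neighbors in each class of $f$ and of $g$. The product of these bounds gives the first-round load. ∎

### 4.2 Choosing the parameters

**Theorem 1.** *There is $\kappa=\operatorname{polylog} n$ such that, for $\kappa\Delta\le q\le m$, ego-keyed algorithms compute the ego-net components with load $q$ and communication*

1. *$\tilde O(\Delta m^2/q^2)$ in two rounds, if $q<q^*$;*
2. *$\tilde O(m\min\{\Delta,\rho\})$ in two rounds, if $q\ge q^*$;*
3. *$\tilde O(m\min\{\Delta,\rho\})$ in three rounds, in both cases.*

**Proof.** Let $\kappa$ be a large multiple of $s+\log^2n$. Put $q'=q/\kappa\ge\Delta$ and $\rho'=\sqrt{m/q'}$, and choose
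$$B=\lfloor\min\{q'/\Delta,\ \rho',\ \Delta\}\rfloor,\qquad A=\lceil m/(q'B)\rceil .$$
Then $1\le B\le A\le n$. Lemma 1 gives load $q$ and communication
$$\tilde O\big(m\cdot\max\{\Delta\rho^2/q,\ \rho,\ \rho^2/\Delta\}\big).\tag{1}$$

The condition $q<q^*$ says that $q<\Delta^2$ and $q<\Delta\rho$. The first term of (1) is then the largest, which proves part 1.

Suppose next that $q\ge q^*$, or equivalently $q\ge\Delta\min\{\Delta,\rho\}$. If $\rho<\Delta$, then (1) is $\tilde O(m\rho)$. Otherwise $q\ge\Delta^2$ and the naive algorithm suffices: reducer $v$ collects $N(v)$ and sends it to every neighbor, at a total cost of $O(m\Delta)$. This proves part 2.

For part 3, suppose first that $\rho'\le\Delta$. Run Algorithm 1 with $A=B=\lceil\rho'\rceil$, and insert a round keyed by $(u,v)$ that adds the pieces. The last two rounds then have load at most $\Delta s$.

If $\rho'>\Delta$, reducer $v$ collects $N(v)$ and sends it to the key $\{u,v\}$ for each neighbor $u$. That key computes $\Phi x_{u,v}$ and $\Phi x_{v,u}$, and sends them to $u$ and $v$ respectively. The load is $O(\Delta s)$ and the communication is $\tilde O(m\Delta)$. ∎

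## 5. A LOWER BOUND FOR LARGE EGO-NETS

Fix a two-round algorithm with loads $(q,L)$, and write its communication as $rm$. We will hide random data among the potential friends of an ego $u$. Different choices of $u$'s edges force the algorithm to reveal different parts of the data. If $r$ is small, all these executions can be reconstructed from just two of them and a small fraction of the data. A second-round reducer receives too little in two executions for this to be possible.

### 5.1 What the first round can see

Once the random string is fixed, first-round reducer $i$ has a *view* $\Lambda_i$. This is the set of node pairs $e$ for which Map, applied to $e$, emits the key $i$. We say that $i$ *sees* these pairs. The input of $i$ is determined by which pairs of $\Lambda_i$ are edges.

Let $M=\binom n2$. Call the random string *balanced* if $|\Lambda_i|\le4M/\rho^2$ for all $i$.

**Fact 2.** *The string is balanced with probability at least $1-1/n$. If $w,x,y,z$ are uniformly random distinct nodes, independent of the string, then*
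$$\Pr[\text{balanced, and some reducer sees } wx\text{ and }yz]\le16r/\rho^2,$$
$$\Pr[\text{balanced, and some reducer sees } xy,\ yz\text{ and }xz]\le6r/\rho .$$

**Proof.** Take a graph of $\mathcal G(n,\Delta)$ with at least $m/2$ edges and permute its nodes at random. Each pair is then an edge with probability at least $m/(2M)$. The communication bound gives
$$\mathbb E\sum_i|\Lambda_i|\le2rM.$$

Fix an unbalanced string. Some view contains more than $2q$ edges in expectation over the permutation. It never contains more than $n^2$ edges, so it contains more than $q$ with probability at least $n^{-2}$. The load is exceeded with probability at most $n^{-3}$, so unbalanced strings have probability at most $1/n$.

For a fixed string, some reducer sees $wx$ and $yz$ with probability at most $\sum_i|\Lambda_i|^2/\big(M\binom{n-2}2\big)$. Since $\binom{n-2}2\ge M/2$, the first probability in the statement is at most
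$$\frac{(4M/\rho^2)(2rM)}{M^2/2}=\frac{16r}{\rho^2}.$$

A set of $k$ pairs spans at most $\frac{\sqrt2}3k^{3/2}$ triangles. Hence the second probability is at most
$$\frac{\sqrt2}{3}\cdot\frac{(2\sqrt M/\rho)(2rM)}{M(n-2)/3}\le\frac{4n}{n-2}\cdot\frac r\rho\le\frac{6r}\rho .\qquad∎$$

### 5.2 Reconstructing many executions from two

A *gadget* consists of a node $u$ and three disjoint sets of pairs, whose union is a graph in $\mathcal G(n,\Delta)$:

* the *fixed edges* $F$;
* the *switches* $P$, all incident to $u$;
* the *data pairs* $D$, none incident to $u$.

For $X\subseteq D$ and $\sigma\subseteq P$, let $G(X,\sigma)$ be the graph with edge set $F\cup X\cup\sigma$. The *inbox* $I_h(X,\sigma)$ is the multiset of pairs that second-round reducer $h$ receives on this input, each tagged with the key of its sender. An inbox of $k$ pairs has a prefix-free encoding of $\lambda k+1$ bits, where $\lambda=2b+1$.

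A data pair is *exposed* if some first-round reducer sees it together with at least two switches. Let $D^*$ be the set of exposed pairs. It depends on the gadget and the random string, but not on $X$ or $\sigma$.

**Fact 3.** *Fix the gadget, the random string and $h$. For every $\sigma\subseteq P$, the inbox $I_h(X,\sigma)$ is determined by $\sigma$ and the triple*
$$X\cap D^*,\qquad I_h(X,\emptyset),\qquad I_h(X,P).$$

**Proof.** We recover what each first-round reducer $i$ sends to $h$.

If $i$ sees at least two switches, every data pair that it sees is exposed. Its whole input is therefore known, and we simulate it.

Otherwise $\sigma\cap\Lambda_i$ equals $\emptyset$ or $P\cap\Lambda_i$. The input of $i$ is then the same as on $G(X,\emptyset)$ or on $G(X,P)$, respectively. We copy its messages from the corresponding inbox. ∎

A gadget is *placed at random* if its nodes are renamed by a uniformly random permutation of $[n]$, independent of the random string.

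**Fact 4.** *In a gadget placed at random, every data pair $vw$ satisfies*
$$\Pr[\text{balanced, and } vw\in D^*]\le\frac{16|P|r}{\rho^2}+\begin{cases}6r/\rho&\text{if both }uv\text{ and }uw\text{ are switches},\\0&\text{otherwise.}\end{cases}$$

**Proof.** Consider two switches seen together with $vw$. Either they are $uv$ and $uw$, or one of them shares no endpoint with $vw$. Apply Fact 2 and a union bound. ∎

### 5.3 The main bound

We prove the bound for an easier task. An algorithm *finds a lone community* if the following holds whenever $Z_u$ has exactly one component $C$ with more than one node. With probability at least $2/3$, it writes at most $n$ records for $u$, and one of them is a record $(u,C')$ with
$$|C'\triangle C|\le d(u)/40.$$
Every algorithm that computes the ego-net components has this property.

**Theorem 2.** *There is a constant $c>0$ such that, for $\Delta\le L\le c\Delta^2/\log^2n$, every two-round algorithm with loads $(q,L)$ that finds a lone community has communication*
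$$\Omega\!\left(\frac{\Delta m^2}{qL\log^2n}\right).$$

**Proof.** Set
$$\ell=b+3,\qquad d=\lfloor\Delta/(2\ell)\rfloor,\qquad k=\lceil200\lambda L/\Delta\rceil,\qquad t=16k .$$
Then $\ell t=O(L\log^2n/\Delta)$. The hypothesis also implies $\Delta\ge c^{-1}\log^2n$. For $c$ small enough we therefore have
$$\ell t\le\Delta/2,\qquad \Delta/4\le\ell d\le\Delta/2,\qquad \ell b+b+1\le\ell d/100.\tag{2}$$
We assume that
$$r\le\frac{\rho^2}{51200\,\ell t}\tag{3}$$
and derive a contradiction. Since $\rho^2=m/q$, this proves the theorem.

*The gadget.* Take a node $u$ and, for each $j\in[\ell]$, sets $V_j=\{v_{j,1},\dots,v_{j,t}\}$ and $W_j$ with $|W_j|=d$, all disjoint. Let $V=\bigcup_jV_j$ and $W=\bigcup_jW_j$.

* The fixed edges make $V$ a clique and join $u$ to all of $W$.
* The switches are the $\ell t$ pairs between $u$ and $V$.
* The data pairs are $D=\bigcup_j V_j\times W_j$, so $|D|=16k|W|$.

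By (2) the gadget has at most $\Delta+1$ nodes, so its degrees are at most $\Delta$. The $d$ data pairs at $v_{j,i}$ form a *row*.

A *test* is a vector $a\in[t]^\ell$. It turns on the switches $\sigma_a=\{uv_{j,a_j}:j\in[\ell]\}$. In $G(X,\sigma_a)$, the only component of $Z_u$ with more than one node is
$$C_a=\{v_{j,a_j}:j\in[\ell]\}\ \cup\ \bigcup_j\{w\in W_j: v_{j,a_j}w\in X\}.$$
Thus $C_a\cap W$ determines $X$ on the $\ell$ selected rows. A test *succeeds* if the algorithm finds this lone community in the sense defined above.

*Fixing the randomness.* Place the gadget at random, and choose $X$ and $a$ uniformly and independently. Consider three events.

1. $|D^*|\le|D|/320$. By Facts 2 and 4, assumption (3) and Markov's inequality, this fails with probability at most $1/n+1/10$.
2. The loads are respected on $G(X,\emptyset)$ and on $G(X,P)$. This fails with probability at most $2n^{-3}$.
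3. Test $a$ succeeds. This fails with probability at most $1/3$.

All three hold with probability at least $1/2$. Fix a string and a placement for which event 1 holds, and for which events 2 and 3 hold together with probability at least $1/2$ over $X$ and $a$.

Call $X$ *good* if event 2 holds and at least a quarter of the tests succeed. If $p$ is the fraction of good sets, then $p+(1-p)/4\ge1/2$. Hence $p\ge1/3$.

*One reducer reveals many rows.* Let $X$ be good. There are at most $2^b$ keys. So some reducer $h$ writes an accurate record on a set $T$ of successful tests with
$$|T|\ge2^{-b-2}t^\ell>2^{-\ell}t^\ell .$$

We choose $a^1,\dots,a^k\in T$ in order. Call coordinate $j$ of a test *stale* if its value occurs in coordinate $j$ of an earlier choice. In a uniformly random test the coordinates are stale independently, each with probability at most $k/t=1/16$. More than $\ell/2$ of them are therefore stale with probability at most $2^\ell16^{-\ell/2}=2^{-\ell}$.

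It follows that $T$ always contains a test with at most $\ell/2$ stale coordinates, and we choose such a test. The $k$ tests together select at least $k\ell/2$ distinct rows, which contain at least $k|W|/2$ data pairs.

*Encoding a good set.* We describe $X$ by the following fields, each padded to a fixed length.

1. The key $h$ and the inboxes $I_h(X,\emptyset)$ and $I_h(X,P)$. This takes at most $b+2\lambda L+2$ bits.
2. The set $X\cap D^*$. This takes at most $|D|/320=0.05\,k|W|$ bits.
3. For each chosen test $a$: the test itself, the index of an accurate record $(u,C')$ among those that $h$ writes for $u$, and the set $(C'\triangle C_a)\cap W$.
4. The set $X$ on the rows that no chosen test selects. This takes at most $|D|-k|W|/2$ bits.

In field 3, the test and the index take at most $\ell b+b$ bits. The error set has at most $(|W|+\ell)/40\le|W|/20$ elements. The binary entropy of $1/20$ is below $0.29$, so this set takes at most $0.29|W|+1$ bits. By (2), field 3 takes at most $0.3\,k|W|$ bits in total.

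The fields determine $X$. By Fact 3, the decoder obtains $I_h(X,\sigma_a)$ for each chosen test. It runs reducer $h$, takes the indicated record and corrects it to obtain $C_a\cap W$. This gives the selected rows, and field 4 gives the others.

Finally, $k|W|\ge50\lambda L$ by (2). The total length is therefore at most
$$|D|-0.15\,k|W|+2\lambda L+b+2\ \le\ |D|-2 .$$
So at most a quarter of the sets $X$ are good, contradicting $p\ge1/3$. ∎

The proof does not depend on the gadget being small. When $\Delta\le n/3$, we can add to $F$ a graph with at least $m/2$ edges on the unused nodes.

## 6. LOWER BOUNDS FOR EGO-KEYED ALGORITHMS

When the output for $u$ is written by reducer $u$, an entropy argument replaces the encoding. We allow $L=\infty$.

**Fact 5.** *Consider a random gadget with $|D|$ fixed, independent of the random string, and an independent uniform $X\subseteq D$. Suppose that for each data pair $e$, whether $e\in X$ can be guessed with error at most $1/3$ from the gadget, the string and the inboxes $(I_u(X,\sigma))_{\sigma\subseteq P}$. If $\mathbb E|D^*|\le|D|/30$, then*
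$$\mathbb E\big[\min\{|I_u(X,\emptyset)|,L\}+\min\{|I_u(X,P)|,L\}\big]\ \ge\ \frac{|D|/30-2}{\lambda}.$$

**Proof.** Let $\mu$ be the left-hand side. Let $Y$ consist of the gadget and the string. Let $J$ consist of $X\cap D^*$ and the two inboxes, each truncated to $L$ pairs. Then
$$H(J\mid Y)\le|D|/30+\lambda\mu+2 .$$
Truncation changes an inbox with probability at most $2n^{-3}$. By Fact 3, each bit of $X$ can thus be guessed from $(J,Y)$ with error at most $0.34$. Fano's inequality and subadditivity give $H(X\mid J,Y)\le0.925|D|$. The claim follows from
$$|D|=H(X\mid Y)\le H(J\mid Y)+H(X\mid J,Y).\qquad∎$$

### 6.1 One bit per ego

**Theorem 3.** *There is a constant $c>0$ such that the following holds for $1\le L\le c\Delta^2/\log n$. If an ego-keyed two-round algorithm with loads $(q,L)$ decides for each $u$, with error at most $1/3$, whether $Z_u$ is connected, then its communication is*
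$$\Omega\!\left(\frac{m^2}{q\sqrt{L\log n}}\right).$$

**Proof.** Let $t=\lceil10\sqrt{\lambda L}\rceil$, so that $3t+1\le\Delta$ for small $c$. Take nodes $u$, $z$ and $v_i,w_i,y_i$ for $i\in[t]$.

* The fixed edges are $uz$ and all $uw_i$, $zv_i$, $zy_i$ and $w_iy_i$.
* The switches are all $uv_i$ and $uy_i$.
* The data pairs are all $v_iw_j$.

Place this gadget at random. To read the pair $v_iw_j$, turn on $uv_i$ and every $uy_k$ with $k\ne j$. Every node of $Z_u$ other than $w_j$ is then connected to $z$, and the only possible neighbor of $w_j$ in $Z_u$ is $v_i$. Hence $Z_u$ is connected exactly when $v_iw_j\in X$.

Since $(t^2/30-2)/\lambda>2L$, the conclusion of Fact 5 is impossible. Therefore $\mathbb E|D^*|>|D|/30$. No $uw_j$ is a switch, so Facts 2 and 4 give
$$\frac1n+\frac{32tr}{\rho^2}>\frac1{30}.$$
Thus $r=\Omega(\rho^2/t)$, as required. ∎

For $q=L$ within a polylogarithmic factor of $\Delta^2$, this bound is $\tilde\Omega(\Delta m^2/q^2)$, the same as in Theorem 2.

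### 6.2 Unlimited load in the second round

**Theorem 4.** *Let $\Delta\ge360$. An ego-keyed two-round algorithm with loads $(q,\infty)$ has communication*
$$\Omega\!\left(\frac{m\min\{\Delta,\rho\}}{\log n}\right)$$
*in each of the following cases.*

*(a) It computes the ego-net components.*

*(b) $\Delta\le\rho$, and for every node of degree two its output tells, with error at most $1/3$, whether the two neighbors are adjacent.*

**Proof.** If $r>\rho/2000$ we are done, so assume $r\le\rho/2000$. Let $d=\lfloor\Delta/3\rfloor$ and $t=\min\{d,\lfloor\rho\rfloor\}$. In case (b), $t=d$.

Form $\lfloor n/(3d)\rfloor$ disjoint blocks. Each has $d$ egos, a set $V$ of $t$ nodes and a set $W$ of $d$ nodes. There are at least $n/6$ egos in total. In each block, include each pair of $V\times W$ independently with probability $1/2$.

In case (a), each ego is joined to all of $W$, and its switches are its pairs with $V$. In case (b), its switches are its pairs with $V\cup W$. Independently for each ego, turn all its switches on or all off, with equal probability. Finally, permute the nodes at random. All degrees are at most $2d\le\Delta$.

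Fix an ego $u$. Take its switches as $P$, the pairs $V\times W$ of its block as $D$, and all other edges as $F$. This is a gadget placed at random, independent of $X$. Each data pair $vw$ can be read from the output for $u$:

* In case (a), turn on only $uv$. Then $v$ and $w$ share a component of $Z_u$ exactly when $vw\in X$.
* In case (b), turn on only $uv$ and $uw$.

In both cases $|P|\le2\rho$. Facts 2 and 4 give
$$\frac{\mathbb E|D^*|}{|D|}\le\frac1n+\frac{38r}\rho\le\frac1{30},$$
so Fact 5 applies.

The random input is $G(X,\emptyset)$ or $G(X,P)$ with equal probability, independently of the gadget and of $X$. As $td\ge120$, the expected number of pairs received by reducer $u$ is at least
$$\frac{td/30-2}{2\lambda}\ge\frac{td}{120\lambda}.$$
Summing over the egos gives $\Omega(ntd/\log n)$, which is the claimed bound. ∎

Case (b) covers any clustering rule that keeps a lone pair of adjacent friends together and separates a lone pair of non-adjacent friends. Take $\Delta$ close to $\rho$. For all such rules, no ego-keyed two-round algorithm improves by more than a logarithmic factor on the $m\rho$ words that the first round of [9] sends with $\rho$ parts.

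Theorems 1, 2 (with $L=q$) and 4(a) together prove the table in Section 1.

**Limitations of the model.** Our bounds concern edge-list inputs, as in Algorithm 3 of [9]. They do not cover inputs already grouped into adjacency lists, or mappers that combine several edges before the first shuffle.

Load counts what a reducer receives, as in [1, 5]. A second-round reducer that streams through a larger input escapes Theorems 2 and 3, but not Theorem 4. Theorem 4 needs some restriction on where the output is written, since with $L=\infty$ one reducer could collect the whole graph.

## 7. CONCLUSIONS AND FUTURE WORKS

For connected components, the worst-case communication of the framework of [9] can be lowered from $m^{3/2}$ to $\tilde O(m^{3/2}/\sqrt q)$ when the load is at least $q^*$ and at least $\Delta\operatorname{polylog} n$. For $\Delta\ge\rho$, this is optimal among ego-keyed two-round algorithms. At smaller loads, in the range of the first row of the table, two rounds cost $\tilde\Theta(\Delta m^2/q^2)$ however the messages are encoded. A third round removes this penalty.

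Three questions remain open. Does the second row of the table hold for algorithms of load $q$ that are not ego-keyed? What is the exact cost of deciding the connectivity of every ego-net, which lies between the bounds of Theorems 3 and 1? Is there a polynomially superlinear lower bound for three rounds?

## APPENDIX

## A. A FOUR-ROUND ALGORITHM FOR DENSE GRAPHS

**Lemma 2.** *The ego-net components of any $n$-node graph can be computed in four rounds with load $\tilde O(n)$ and communication $O(n^{2.46})$.*

**Proof.** Add isolated nodes so that $n$ is a power of $16$. Let $M_0$ be the adjacency matrix. For $i\in[s]$, put $M_i[w,v]=\pm\Phi_{i,\{v,w\}}$ if $vw$ is an edge, with the sign used in Section 4.1, and put $M_i[w,v]=0$ otherwise. For $v\in N(u)$,
$$(\Phi x_{u,v})_i=(M_0M_i)[u,v].$$
It therefore suffices to compute these $s$ products, which we do in parallel. Every nonzero entry of a factor can be emitted by the mapper of a single edge.

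Cut the matrices into a $p\times p$ array of blocks, where $p=n^{1/4}$. Applying $\log p$ levels of Strassen's algorithm reduces a product to $R=p^{\log 7}\le n^{0.702}$ products of matrices of order $n^{3/4}$. Entry $(x,y)$ of each new factor is a linear combination of the entries at position $(x,y)$ of the original blocks. Likewise, entry $(x,y)$ of each output block is a linear combination of the entries $(x,y)$ of the $R$ products.

The rounds are as follows, with missing values read as zero.

1. Reducer $(x,y)$ receives at most $2p^2$ entries and forms its entry of each of the $2R$ factors.
2. Each factor is cut into $\sqrt n\times\sqrt n$ tiles, and one reducer multiplies each compatible pair of tiles. It receives at most $2n$ entries. Each entry is sent to $n^{1/4}$ reducers.
3. Reducer $(x,y)$ receives at most $Rn^{1/4}\le n$ partial sums and computes its entry of every output block.
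4. Reducer $u$ receives row $u$ of every product, together with $N(u)$, which is forwarded from round to round. It applies Fact 1.

All integers are polynomially bounded. The load is $\tilde O(n)$, and the communication is $O(sR\,n^{3/2}n^{1/4})=O(n^{2.46})$. ∎
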